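# A Short Proof of the Value of Information Criterion for Soluble Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical criteria for value of information (VoI) tell us, from the structure of an influence diagram alone, which observations an agent may need. Van Merwijk, Carey and Everitt proved that the criterion of Nilsson and Lauritzen is complete for soluble diagrams with any number of decisions. Their proof uses homomorphisms of diagrams, trees of path systems and a normal form for such trees. This paper gives a short proof of the same theorem that needs none of these. We remove the last decision from the graph, apply induction, and restore the decision with a test that forces it to report its observations truthfully. The test is analysed by comparing two runs of the model.

## 1 Introduction

Influence diagrams (IDs) describe what an agent observes, what it controls and what it is rewarded for. This makes them useful for studying the incentives of AI systems (Everitt et al. 2021). A basic question is whether an observation has positive *value of information* (Howard 1966), that is, whether the best attainable utility falls when the observation is withheld.

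Nilsson and Lauritzen (2000) gave a graphical condition under which the VoI must be zero. Van Merwijk, Carey and Everitt (2022) proved the converse for soluble graphs: whenever the condition fails for a chance node, some model gives that node positive VoI. The difficulty is visible in their example, shown in Figure 1. To make $X$ valuable to $D$, we would like to reward $D$ for guessing $X$. But the guess reaches the utility $U$ only through $D'$, which sees $X$ and can correct a wrong guess.

$$X\to D\to V\to X'\to D'\to U,\qquad X\to D',\qquad X\to U,\qquad V\to D',\qquad X'\leftarrow Q'\to U$$

*Figure 1: The edges of a soluble graph with decisions $D,D'$ and utility node $U$. All other nodes are chance nodes.*

Later decisions must therefore be given a reason to pass information on faithfully, and the machinery that supplies this reason must not leak information to earlier decisions. The original proof builds this machinery for all decisions at once, and then has to control how its parts interact. We treat one decision at a time. The paper contributes:

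- **Bypassing.** The last decision can be replaced by edges from its requisite parents to its children. This preserves solubility and the links retained by the criterion (Section 4).
- **A test for truthful reporting.** The test forces the last decision to reveal an observation. With positive probability all of its signals are zero, and in that event it tells the other decisions nothing (Sections 5.1 and 5.2).
- **A short proof of completeness**, by induction on the number of decisions (Section 5.3).

No lemma of van Merwijk et al. is assumed. We cite only the Markov property of Bayesian networks and the uniqueness of the minimal reduction, which the statement of the theorem presupposes.

## 2 Setup

**Definition 1 (Influence diagram).** An *ID graph* $\mathcal G$ is a finite directed acyclic graph whose nodes are divided into chance, decision and utility nodes, where utility nodes have no children. An *ID on* $\mathcal G$ gives each node a finite domain, real-valued for utility nodes, and gives each non-decision node a conditional distribution given its parents.

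We write $\mathrm{Pa}(V)$ for the parents of $V$, and put $\mathrm{Fa}(V)=\mathrm{Pa}(V)\cup\{V\}$. Every node counts as its own ancestor and descendant. The ancestors of $V$ form the set $\mathrm{Anc}(V)$, and the utility nodes that descend from $D$ form the set $\mathbf U(D)$. An edge into a decision is an *information link*.

A *policy* $\pi$ gives each decision $D$ a rule $\pi^D(d\mid \mathrm{pa})$, and the agent maximises the expected sum of the utility nodes. This expectation is affine in each distribution $\pi^D(\cdot\mid\mathrm{pa})$ separately, so some deterministic policy is optimal.

A *walk* is a sequence $V_0,\dots,V_m$ of successively adjacent nodes, with repetitions allowed. A *path* is a walk without repetitions. An interior position $0<t<m$ is a *collider* if $V_{t-1}\to V_t\leftarrow V_{t+1}$, and a *non-collider* otherwise. A non-collider is a *fork* if $V_{t-1}\leftarrow V_t\to V_{t+1}$.

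**Definition 2 (d-separation).** A walk is *active* given $\mathbf Z$ if every collider has a descendant in $\mathbf Z$ and no non-collider is in $\mathbf Z$. It is *open* given $\mathbf Z$ if every collider is in $\mathbf Z$ and no non-collider is. Neither condition restricts the endpoints. We write $\mathbf A\perp\mathbf B\mid\mathbf Z$ if no path from $\mathbf A$ to $\mathbf B$ is active given $\mathbf Z$.

The following fact is standard (Shachter 1998; Koster 2002), and is proved in Appendix A.

**Lemma 3 (Walks).** *Given $\mathbf Z$, two distinct nodes are joined by an active path if and only if they are joined by an active walk, and if and only if they are joined by an open walk.*

We use solubility in the form given by van Merwijk et al. (2022).

**Definition 4 (Solubility).** Give each decision $D$ a new parent $\Pi^D$. The graph is *soluble* if its decisions can be ordered so that, in this extended graph,
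$$\Pi^E\perp \mathbf U(D)\mid \mathrm{Fa}(D)\qquad\text{whenever $E$ precedes $D$.}$$
We call such an ordering *soluble*.

## 3 Value of Information

**Definition 5 (Value of information; Howard 1966).** In an ID with an information link $X\to D$, the *VoI of $X$ for $D$* is the maximum expected utility, minus the maximum expected utility over policies whose rule at $D$ ignores $X$.

A link $Y\to D$ is *nonrequisite* if $Y\perp\mathbf U(D)\mid\mathrm{Fa}(D)\setminus\{Y\}$. Otherwise the link and the parent $Y$ are *requisite*.

**Definition 6 ($d$-reduction).** A *$d$-reduction* of $\mathcal G$ is a graph obtained by deleting information links one at a time, each being nonrequisite when it is deleted. It is *minimal* if no nonrequisite link remains.

Every ID graph has a unique minimal $d$-reduction $\mathcal G^*$ (Nilsson and Lauritzen 2000; Lauritzen and Nilsson 2001). Any $d$-reduction can be continued to a minimal one, so $\mathcal G^*$ is contained in every $d$-reduction of $\mathcal G$.

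**Theorem 7 (VoI Criterion; van Merwijk et al. 2022).** *Let $X\to D$ be a link from a chance node to a decision in a soluble ID graph $\mathcal G$. Then $X$ has strictly positive VoI for $D$ in some ID on $\mathcal G$ if and only if $X\to D$ belongs to $\mathcal G^*$.*

The "only if" direction, soundness, is due to Nilsson and Lauritzen, and we recall its proof in Appendix A. The next two sections prove the "if" direction, completeness.

## 4 Bypassing a Decision

We first restate requisiteness in terms of walks.

**Definition 8 (Witness).** A *witness* for a link $Y\to D$ is a walk $Y=V_0,\dots,V_m\in\mathbf U(D)$ that is open given $\mathrm{Fa}(D)$. Its *head* $h\in\{0,1\}$ is the position to which its first edge points.

**Lemma 9 (Witnesses).**

*(a) A link is requisite if and only if it has a witness.*

*(b) Deleting a nonrequisite link leaves every other nonrequisite link nonrequisite.*

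*(c) If $V_t\leftarrow V_{t+1}$ on a witness for a link into $D$, then $V_t,V_{t+1}\in\mathrm{Anc}(D)$.*

*Proof.* (a) Take a walk from $Y$ to $\mathbf U(D)$ that is open given either $\mathrm{Fa}(D)$ or $\mathrm{Fa}(D)\setminus\{Y\}$. The part from its last visit to $Y$ onwards is open given both sets. Now apply Lemma 3.

(b) Suppose that $Y\to D$ has a witness after the nonrequisite link $Y'\to D'$ is deleted. If $D'\ne D$, the same walk was a witness before the deletion. If $D'=D$, the part from its last visit to $\{Y,Y'\}$ onwards was a witness for $Y\to D$ or for $Y'\to D$. In either case $Y\to D$ was already requisite.

(c) Starting from $V_{t+1}$, follow the arrows towards the beginning of the walk for as long as possible. We stop at a collider or at $V_0$, and both lie in $\mathrm{Fa}(D)$. ∎

Call a decision *final* if it is last in some soluble ordering and has no other decision as a descendant.

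**Lemma 10 (Final Decision).** *Every soluble graph with at least one decision has a final decision.*

*Proof.* Let $D$ be last in a soluble ordering. Among the decisions that descend from $D$, choose one, $E$, with no other decision as a descendant. If $E=D$ we are done. Otherwise $\mathbf U(E)$ is empty, since a directed path from $\Pi^E$ through $E$ to a utility node would end in $\mathbf U(D)$ and avoid $\mathrm{Fa}(D)$. Move $E$ to the end of the ordering. Its own conditions in Definition 4 are vacuous, and no other decision acquires a new condition. ∎

**Definition 11 (Bypass).** Let $D$ be a final decision of $\mathcal G$, and let $\mathbf R$ be its set of requisite parents. The *bypass* $\mathcal G^-$ is obtained by deleting $D$ and adding an edge from each node of $\mathbf R$ to each child of $D$.

The bypass is an ID graph. No child of $D$ is a decision, so each remaining decision $E$ keeps its sets $\mathrm{Fa}(E)$.

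**Lemma 12 (Bypass Preserves the Criterion).** *The graph $\mathcal G^-$ is soluble. Moreover, let $Y\to E$ be an information link of $\mathcal G^*$. If $E=D$, then $Y\in\mathbf R$. If $E\neq D$, then $Y\to E$ belongs to $(\mathcal G^-)^*$.*

*Proof.* Keep the order of the remaining decisions. Replacing each new edge $Y\to C$ by $Y\to D\to C$ turns a walk in the extension of $\mathcal G^-$ that is open given $\mathrm{Fa}(E)$ into such a walk in the extension of $\mathcal G$, because $D\notin\mathrm{Fa}(E)$. Bypassing adds nothing to $\mathbf U(E)$. Hence $\mathcal G^-$ is soluble.

By Lemma 9(b), deleting from $\mathcal G$ all links into $D$ from outside $\mathbf R$ gives a $d$-reduction. It contains $\mathcal G^*$, which settles the case $E=D$.

Starting from this $d$-reduction, replay the deletions that lead from $\mathcal G^-$ to $(\mathcal G^-)^*$. At each step we have graphs $\mathcal H$ and $\mathcal H^-$, where $D$ has parents $\mathbf R$ in $\mathcal H$ and is bypassed in $\mathcal H^-$. Each decision $E\ne D$ has the same sets $\mathrm{Fa}(E)$ and $\mathbf U(E)$ in both.

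Consider a witness in $\mathcal H$ for a link into $E$. Since $D\notin\mathrm{Anc}(E)$, Lemma 9(c) shows that every visit to $D$ has the form $Y\to D\to C$. Shortening each such visit to $Y\to C$ gives a witness in $\mathcal H^-$. So a link that is nonrequisite in $\mathcal H^-$ is nonrequisite in $\mathcal H$, and the replay produces a $d$-reduction of $\mathcal G$. This reduction contains $\mathcal G^*$, and its links into $E$ are those of $(\mathcal G^-)^*$. ∎

## 5 Completeness of the VoI Criterion

We will only need models in which the agent either succeeds for certain or risks failure.

**Definition 13 (Game).** A *game* is an ID in which utility nodes take values in $\{0,1\}$, and each non-decision node is a function of its parents and of its own *seeds*. The seeds are independent and uniform on finite sets. A deterministic policy and a choice of all seeds determine a *run*. The policy *wins* if every utility node equals $1$ in every run. A link $X\to E$ is *essential* if some policy wins, but no winning policy ignores $X$ at $E$.

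Every choice of seeds has positive probability, and deterministic policies attain both maxima in Definition 5. Hence $X$ has positive VoI for $E$ whenever $X\to E$ is essential. For the rest of this section, policies are deterministic.

### 5.1 Parameterising one witness

Fix a final decision $D$, a parent $Y\in\mathbf R$, and a witness $V_0,\dots,V_m$ for $Y\to D$ with head $h$. Solubility restricts how other decisions can meet this walk.

**Lemma 14 (Shielding).**

*(a) If $t$ is a non-collider, then $V_t$ is not a parent of any decision in $\mathrm{Anc}(D)$.*

*(b) None of $V_h,\dots,V_m$ is a decision.*

*Proof.* (a) The witness is open, so $V_t\notin\mathrm{Fa}(D)$. Suppose that $V_t\to E$ for some decision $E\in\mathrm{Anc}(D)\setminus\{D\}$. Then the walk $\Pi^E\to E\leftarrow V_t,V_{t+1},\dots,V_m$ is active given $\mathrm{Fa}(D)$, contrary to solubility.

(b) Suppose that $V_t$ is a decision $E$, where $h\le t<m$. If $V_t\leftarrow V_{t+1}$, then $E\in\mathrm{Anc}(D)$ by Lemma 9(c). Also $V_{t+1}$ has a child, so $t+1<m$ and $t+1$ is a non-collider. This contradicts (a).

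If $V_t\to V_{t+1}$, then $t\ge1$ by the definition of $h$, so $t$ is a non-collider and $E\notin\mathrm{Fa}(D)$. The walk $\Pi^E\to E\to V_{t+1},\dots,V_m$ is then open given $\mathrm{Fa}(D)$, contrary to solubility. ∎

Now suppose that $Y$ holds a value $y$ from a finite set. Identify that set with a set of *nonzero* vectors in $\mathbb F_2^k$, for a large enough $k$. Give $V_h$ a new seed $c\in\{0,1\}$, and for each fork $t$ give $V_t$ a new seed $f_t\in\mathbb F_2^k$. Define vectors $b_0,\dots,b_m$ by
$$b_t=\sum_{s=t\pm1:\;V_s\to V_t}b_s\;+\;\begin{cases}f_t&\text{if $t$ is a fork,}\\ cy&\text{if }t=h,\\ 0&\text{otherwise.}\end{cases}$$
The cases are exclusive, because the head has an incoming edge.

For $h\le t<m$, the node $V_t$ stores $b_t$ in an extra component of its value, called a *register*. The utility node $V_m$ computes $b_m$ internally. If $h=1$, then $b_0=0$ need not be stored. All this is compatible with the graph: these nodes are not decisions, by Lemma 14(b), and $V_h$ is either $Y$ or a child of $Y$.

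Call a position a *sink* if no edge of the walk points away from it. The sinks are $m$, the colliders, and $0$ if $h=0$. Every sink other than $m$ is at a parent of $D$, so $D$ can compute the sum $\sigma$ of their registers. Each $f_t$ flows along the walk to exactly two sinks, and $cy$ flows to exactly one. Since we are working modulo 2,
$$b_m=\sigma+cy. \tag{1}$$

We will use two particular settings of the seeds, for which the definition gives the following values.

| Setting | Seeds | $b_t$ at $t=0$ and at colliders | $b_t$ at non-colliders and at $t=m$ |
|---|---|---|---|
| quiet | $c=0$, all $f_t=0$ | $0$ | $0$ |
| flipped | $c=1$, all $f_t=y$ | $0$ | $y$ |

The *test of $Y$* asks $D$ for a *report* $\hat y$, which is one of the possible values of $y$, and for a vector $g\in\mathbb F_2^k$. The test is *passed* if
$$b_m\in\{g,\;g+\hat y\}.$$
In effect, $D$ gets two guesses at $b_m$, and their difference is its report. By (1), the answer $(\hat y,g)=(y,\sigma)$ always passes.

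### 5.2 Parameterising one decision

**Definition 15 (Lift).** Let $\mathcal M^-$ be a game on $\mathcal G^-$. Its *lift* is the following game $\mathcal M$ on $\mathcal G$.

1. Every node other than $D$ has a *base value* in its domain from $\mathcal M^-$. A decision other than $D$ consists of its base value alone.
2. For each $Y\in\mathbf R$, choose a witness and add the seeds and registers of the test of $Y$, where $y$ is the base value of $Y$. Different tests and different positions use separate seeds and registers, even at the same node.
3. The value of $D$ is a list of answers $(\hat y,g)$, one for each $Y\in\mathbf R$. Every chance node that descends from $D$ keeps a copy of this list, taken from a parent.
4. Each non-decision node computes its base value from those of its parents, using its function and seeds from $\mathcal M^-$. A child of $D$ uses the reports $\hat y$ in place of the base values of the nodes $Y\in\mathbf R$.
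5. A utility node equals $1$ if its base value is $1$ and all tests whose witnesses end there are passed. Otherwise it equals $0$.

No other decision descends from $D$. The list therefore reaches every node of $\mathbf U(D)$ unchanged, and no decision observes a copy of it.

Call a run of $\mathcal M$ *quiet* if every test has its quiet setting. The seeds inherited from $\mathcal M^-$ may take any values in such a run, and all registers of the tests are zero. For a policy $\pi$ in $\mathcal M$, let $\pi^-$ be the policy in $\mathcal M^-$ obtained by discarding the rule at $D$ and substituting zero for those registers in the other rules.

**Lemma 16 (Truthful Reporting).**

*(a) If $\mathcal M^-$ has a winning policy, then so does $\mathcal M$.*

*(b) If $\pi$ wins in $\mathcal M$, then in every quiet run, $\hat y=y$ for every $Y\in\mathbf R$.*

*(c) If $\pi$ wins in $\mathcal M$, then $\pi^-$ wins in $\mathcal M^-$.*

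*Proof.* (a) Let the decisions other than $D$ apply a winning policy of $\mathcal M^-$ to the base values of their parents. Let $D$ answer $(y,\sigma)$ in each test. The reports are true, so the base values form a run of that winning policy. Every test is passed by (1).

(b) Fix a quiet run and a node $Y\in\mathbf R$, and let $y$ be its base value in this run. Form a second run by switching the test of $Y$ to the flipped setting for this $y$, keeping all other seeds.

We claim that, on $\mathrm{Anc}(D)$, the second run is obtained from the first by writing $y$ into this test's registers at non-colliders and changing nothing else. The graph is acyclic, so it suffices to check that this assignment satisfies the equation of every node in $\mathrm{Anc}(D)$.

- Chance nodes in $\mathrm{Anc}(D)$ do not descend from $D$. Their base values depend only on their parents' base values and on the inherited seeds, none of which has changed.
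- The registers of the other tests remain zero, because their seeds are zero.
- The registers of this test agree with the flipped row of the table, because the base value of $Y$ is still $y$.
- No decision in $\mathrm{Anc}(D)$, including $D$ itself, observes a changed register, by Lemma 14(a).

This proves the claim. So $D$ gives the same answer $(\hat y,g)$ in both runs, whereas $b_m=0$ in the first and $b_m=y\ne0$ in the second. Both runs pass the test, which forces
$$\{0,y\}=\{g,\;g+\hat y\}.$$
Adding the two elements on each side gives $\hat y=y$.

(c) Fix any seeds of $\mathcal M^-$, and consider the corresponding quiet run of $\pi$. The decisions other than $D$ act as $\pi^-$ prescribes, and by (b) the children of $D$ receive true reports. The base values are therefore those of the run of $\pi^-$ with these seeds. Since $\pi$ wins, every utility node has base value $1$. ∎

### 5.3 Proving positive VoI

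*Proof of Theorem 7 (completeness).* We show the following by induction on the number of decisions: if $\mathcal G$ is soluble, $X$ is a chance node and $X\to E$ is an information link of $\mathcal G^*$, then $X\to E$ is essential in some game on $\mathcal G$. Choose a final decision $D$ by Lemma 10.

*Case 1: $E=D$.* This includes the case of a single decision. By Lemma 12, $X\in\mathbf R$. Let $\mathcal M^-$ be the game on $\mathcal G^-$ in which $X$ is a fair bit, every other non-utility node has just one value, and every utility node equals $1$. Its only policy wins, so its lift $\mathcal M$ has a winning policy by Lemma 16(a).

Under any policy, $\mathcal M$ has two quiet runs, one for each base value of $X$. Every other parent of $D$ has the same value in both. By Lemma 16(b), a winning policy gives different reports in these runs, so it does not ignore $X$ at $D$.

*Case 2: $E\ne D$.* By Lemma 12 and induction, $X\to E$ is essential in some game $\mathcal M^-$ on $\mathcal G^-$. Its lift $\mathcal M$ has a winning policy by Lemma 16(a). If a winning policy $\pi$ ignored $X$ at $E$, then $\pi^-$ would also ignore $X$ at $E$, and would win in $\mathcal M^-$ by Lemma 16(c). This is impossible, so $X\to E$ is essential in $\mathcal M$. ∎

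## 6 Application to the Example

In Figure 1, the decision $D'$ is final. Its three parents are all requisite, with witnesses
$$X\to U,\qquad V\to X'\leftarrow Q'\to U,\qquad X'\leftarrow Q'\to U.$$
Bypassing $D'$ adds the edges $V\to U$ and $X'\to U$, and leaves $D$ as the only decision. Case 1 then gives a game on the bypass in which $X$ takes one of two nonzero values $x$. The decision $D$ outputs a pair $(\hat x,g)$, which $V$ copies. The node $U$ reads the pair from $V$, draws a bit $c$, and checks that $cx\in\{g,g+\hat x\}$. To win, $D$ must see $X$.

The lift restores $D'$ and adds three tests. In the test of $V$, whose base value we write as $v$, the node $Q'$ draws a vector $f$, the node $X'$ draws a bit $c'$ and stores $f+c'v$, and $D'$ gets two guesses at $f$. When this register is zero, $D'$ cannot distinguish $(c',f)=(0,0)$ from $(c',f)=(1,v)$. Its guesses must be $0$ and $v$, so it reports $v$. The test of $X$ likewise forces a true report of $x$. Thus in quiet runs $D'$ cannot correct a mistake made by $D$.

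## 7 Related Work

**Value of information.** The criterion and its soundness are due to Nilsson and Lauritzen (2000); see also Lauritzen and Nilsson (2001). Everitt et al. (2021) and Lee and Bareinboim (2020) proved completeness for a single decision. Our use of sums modulo 2 along an active walk comes from their constructions. Carey, Lee and Evans (2024) obtain partial completeness results for insoluble graphs.

**Trees of systems.** The closest work is van Merwijk et al. (2022), which contains the only earlier proof of Theorem 7 that we know. We owe to it the idea of making a later decision reveal an observation by questioning it about a secret. There, the observation selects one bit of a random string, and the decision must name that bit and its index. Lemma 14 is a version of their basic properties of systems.

The proofs differ in how they keep tests from interfering. Van Merwijk et al. arrange the tests in a tree, separate them by three homomorphic transformations, prove a d-separation lemma for the resulting normal form, and count assignments to determine what each decision knows. Here, bypassing removes later decisions before any walk is chosen, so there is no tree. Quiet runs show directly that the new registers cannot help another decision to win. The remaining question of what $D$ can know is settled by the two runs in Lemma 16(b).

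**Node elimination.** Removing a node and passing its parents to its children is a classical operation on IDs (Shachter 1986), and Nilsson and Lauritzen reduce soluble graphs by working backwards from the last decision. Those procedures solve a given model. We use the same order of elimination to construct one.

## 8 Discussion and Conclusion

Completeness of the VoI criterion follows from a statement about one decision: any game on the bypass can be lifted to the original graph, so that winning policies exist in one game exactly when they exist in the other. The lift needs one test for each requisite parent, with no weighting of utilities and no calculation of conditional probabilities.

The assumption that $X$ is a chance node is used only in Case 1 of Section 5.3, to make $X$ random. Lemma 16 also covers parents that are decisions, so it may help in studying the value of remembering a past decision. That question, and the case of insoluble graphs, are not settled here.

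## Appendix A: Background for the Proofs

Both arguments below are standard.

*Proof of Lemma 3.* Active paths and open walks are active walks. Conversely, an active walk can be made open: at each collider outside $\mathbf Z$, insert a detour down a shortest directed path to $\mathbf Z$ and back.

It remains to show that a shortest active walk between two distinct nodes is a path. If an endpoint occurred twice, we could truncate the walk. If another node $N$ occurred twice, we could cut out the loop between the two visits, and only the merged position at $N$ would need checking.

If that position is a non-collider, then so was one of the two visits, and $N\notin\mathbf Z$. If it is a collider, then the first visit was entered along an arrow into $N$. Following the arrows forwards from that visit, we reach a collider of the original walk before returning to $N$, by acyclicity; this collider may be the first visit itself. So $N$ has a descendant in $\mathbf Z$. In either case we would obtain a shorter active walk. ∎

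*Proof of Theorem 7 (soundness).* We first show that deleting a nonrequisite link $Y\to D$ preserves the maximum expected utility of any ID. Take an optimal policy and fix all its rules except the one at $D$. Let $P$ be the joint distribution when $D$ is chosen uniformly at random. Write $z$ for a value of $\mathrm{Pa}(D)\setminus\{Y\}$, and put $S=\sum_{U\in\mathbf U(D)}U$.

The rule at $D$ affects neither the distribution of the non-descendants of $D$ nor the conditional distribution of $S$ given $\mathrm{Fa}(D)$. So, up to an additive constant, a rule $\rho$ has expected utility
$$\sum_{y,z:\;P(y,z)>0}P(y,z)\sum_d\rho(d\mid y,z)\,\mathbb E_P[S\mid y,z,d].$$
In a Bayesian network, d-separation implies conditional independence (Verma and Pearl 1988). Hence $\mathbb E_P[S\mid y,z,d]=\mathbb E_P[S\mid z,d]$. A rule that picks $d$ to maximise this quantity is optimal and ignores $Y$.

By repetition, any ID on $\mathcal G$ attains its maximum expected utility with a policy that uses only the links of $\mathcal G^*$. If $X\to D$ is not among these links, the VoI of $X$ for $D$ is zero. ∎
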